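\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tJ}{\widetilde{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The best rate in the Hermitian representation]{On the best rate in the Hermitian representation of free L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well the empirical spectral process of an $n\times n$ Hermitian L\'evy process can approximate the laws of a free L\'evy process. The error is the expected maximal distance on $[0,1]$, in a metric defined by smooth test functions. For a bounded free L\'evy process with unit variance and fourth free cumulant $\kappa_4$, the least error among all Hermitian L\'evy processes is of order $1/n+\sqrt{\kappa_4/n}$. For any free L\'evy process with nonzero L\'evy measure, the least error among unitarily invariant ones is of order $n^{-1/2}$. In contrast, when the L\'evy measure has full support, we construct non-invariant Hermitian L\'evy processes with error $o(n^{-1/2})$.
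\end{abstract}

\maketitle

\section{Introduction}

Let $\{B_t\}_{t\ge0}$ be the $n\times n$ Hermitian Brownian motion, normalized by $\E B_t^2=t\I$. For a Hermitian matrix $A$ with eigenvalues $\lambda_1,\dots,\lambda_n$, write
\[
\mu[A]=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
Two facts about $\{\mu[B_t]\}_{t\geq0}$ are classical. First, it converges to the family of laws of free Brownian motion; see Rogers and Shi \cite{RS}. Second, its smooth linear statistics fluctuate on the scale $1/n$; see Cabanal-Duvillard \cite{CD1}.

The first fact extends to every free L\'evy process $Z=\{Z_t:t\ge0\}$. Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{CD2} found infinitely divisible matrix models for all freely infinitely divisible laws; see also \cite{DPR}, \cite{Ga}. P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite{PPR} proved a functional theorem. They gave unitarily invariant Hermitian L\'evy processes, with rank one jumps and absolutely continuous marginals, whose empirical spectral processes converge in the Skorohod space to the family $\{\mu_t\}$ of laws of $Z$.

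No rate is given in \cite{PPR}. There is a reason to expect that the second fact fails for these ensembles: the number of macroscopic jumps is a Poisson variable with mean of order $n$, which suggests an error of order $n^{-1/2}$. This effect is absent from sample covariance matrices, where the number of rank one summands is fixed \cite{LyP}. However, a Hermitian L\'evy process may have any drift, any Gaussian covariance, and jumps of any rank and direction. It is not clear whether this freedom can be used to remove the Poisson noise.

The purpose of this paper is to find out how far the convergence in \cite{PPR} can be accelerated by a better choice of the matrix process. To our knowledge, no earlier lower bound covers all choices. The rates of Kieburg and Zhang \cite{KZ} concern the number of summands needed to approximate a stable matrix law. Recent work on matrix approximation of free processes \cite{WY} proves convergence for given diffusions.

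We use the distance
\[
d(\mu,\mu')=\sup\Big\{|\langle\mu-\mu',f\rangle|:\ f(x)=F(2\arctan x),\ F\text{ is $2\pi$-periodic},\ \max_{j\le k}\|F^{(j)}\|_\infty\le1\Big\},
\]
where $\langle\mu,f\rangle=\int f\,d\mu$. It metrizes weak convergence. Throughout, $k$ is a fixed integer larger than an absolute constant, and all constants may depend on $k$. Define
\[
e_n(Z)=\inf_X\ \E\sup_{0\le t\le1}d(\mu[X_t],\mu_t),
\]
where $X$ ranges over all $n\times n$ Hermitian L\'evy processes. Let $e_n^{\rm inv}(Z)$ be the same infimum over the unitarily invariant ones. Our main results are the following.

\begin{theorem}\label{T1}
For every $b\ge1$ there are $c,C>0$ with the following property. Let $Z$ be a free L\'evy process such that $Z_1$ has norm at most $b$, variance one and fourth free cumulant $\kappa_4$. Then, for all $n\ge1$,
\[
c\Big(\frac1n+\sqrt{\frac{\kappa_4}{n}}\Big)\le e_n(Z)\le e_n^{\rm inv}(Z)\le C\Big(\frac1n+\sqrt{\frac{\kappa_4}{n}}\Big).
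\]
Moreover, for every Hermitian L\'evy process $X$ the lower bound already holds for $\E\, d(\mu[X_t],\mu_t)$ at one of the times $t=\frac14,\frac12,\frac34,1$.
\end{theorem}

Here $\kappa_4=\int r^4\nu(dr)$, where $\nu$ is the L\'evy measure of $Z$. Thus, among the processes of Theorem \ref{T1}, only free Brownian motion with drift can be represented at a rate better than $n^{-1/2}$. For invariant ensembles this obstruction needs no assumption on the tails.

\begin{theorem}\label{T2}
Let $Z$ be any free L\'evy process with $\nu\ne0$. Then
\[
0<\liminf_{n\to\infty}\sqrt n\,e_n^{\rm inv}(Z)\le\limsup_{n\to\infty}\sqrt n\,e_n^{\rm inv}(Z)<\infty .
\]
The order $n^{-1/2}$ is attained by invariant processes with rank one jumps and absolutely continuous marginals.
\end{theorem}

One might now expect that $n^{-1/2}$ can never be beaten when $\nu\neq0$, at least if the tails are light. This is false.

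\begin{theorem}\label{T3}
Let $Z$ be a free L\'evy process whose L\'evy measure charges every nonempty open interval. Then $\sqrt n\,e_n(Z)\to0$. In particular, $e_n(Z)=o(e_n^{\rm inv}(Z))$.
\end{theorem}

For example, no Hermitian L\'evy process gives a rate better than $n^{-1/2}$ in the functional Marchenko--Pastur theorem of \cite{PPR}, where $\nu=\delta_1$. For $\nu(dr)=e^{-r^2}dr$, and for the symmetric free stable processes of index less than $2$, a better rate is possible, but only without unitary invariance.

The distance $d$ is at most a constant times the Kolmogorov, bounded Lipschitz and Wasserstein distances, so our lower bounds hold for these too. The upper bounds are claimed only for $d$. We do not determine the exact order of $e_n(Z)$ in Theorem \ref{T3}, nor its order when the support of $\nu$ is unbounded but not all of $\R$.

The paper is organized as follows. Section 2 collects preliminaries. In Section 3 we isolate the Poisson noise in the rank one ensemble and deduce the upper bounds of Theorems \ref{T1} and \ref{T2}. Section 4 proves the lower bound of Theorem \ref{T1}: after conditioning on the jumps and removing a small subspace, the error controls the Gram matrix of the jumps. Section 5 proves the lower bound of Theorem \ref{T2} by finding a statistic which every sizeable invariant jump increases on average. Section 6 proves Theorem \ref{T3}. There we add $O(\sqrt n)$ diagonal entries which move slightly at each jump, so as to undo its effect on the spectrum.

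\section{Preliminaries}

\subsection{Hermitian L\'evy processes}

Let $\mathbb H_n$ be the space of $n\times n$ Hermitian matrices and $\tau=\frac1n\tr$. We denote the operator norm by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_2$. A Hermitian L\'evy process is a L\'evy process $X$ in $\mathbb H_n$ with $X_0=0$. It is unitarily invariant if $UXU^*$ has the law of $X$ for every unitary $U$. The Hoffman--Wielandt and interlacing inequalities give
\begin{equation}\label{pert}
\begin{gathered}
d(\mu[A],\mu[A'])\le2\min\{1,\,n^{-1/2}\|A-A'\|_2\},\\
|\tr f(A)-\tr f(A')|\le\|f'\|_{L^1}\rank(A-A').
\end{gathered}
\end{equation}

\begin{remark}\label{CP}
Let $N$ be a standard Poisson process independent of $X$. Then $t\mapsto X_{N(mt)/m}$ is a compound Poisson process, invariant if $X$ is. By \eqref{pert} and stochastic continuity, $\sup_{t\le1}\E\,d(\mu[X_{N(mt)/m}],\mu[X_t])\to0$ as $m\to\infty$. Hence it suffices to prove our lower bounds for compound Poisson processes.
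\end{remark}

\subsection{Free L\'evy processes}

The laws $\mu_t$ of a free L\'evy process are determined by a triplet $(\gamma,\sigma^2,\nu)$, with $\nu(\{0\})=0$ and $\int(r^2\wedge1)\,\nu(dr)<\infty$. Put
\[
R(m)=\gamma+\sigma^2m+\int\Big(\frac r{1-rm}-r1_{\{|r|\le1\}}\Big)\nu(dr),\qquad m\in\C^-,
\]
so that $\operatorname{Im}R\le0$. For $z\in\C^+$, the Cauchy transform $\psi_t(z)=\int(z-x)^{-1}\mu_t(dx)$ is the unique solution $m\in\C^-$ of
\begin{equation}\label{fix}
z=1/m+tR(m),
\end{equation}
and it satisfies the Burgers equation
\begin{equation}\label{burgers}
\partial_t\psi_t=-R(\psi_t)\psi_t',
\end{equation}
where the prime denotes $\partial_z$; see \cite{BV}. Uniqueness follows from the Schwarz lemma, applied to the self-map $w\mapsto z-tR(1/w)$ of $\C^+$.

Suppose that $\|Z_1\|\le b$. Then $\nu$ and all $\mu_t$ have compact support, and the free cumulants of $Z_t$ are $t\kappa_j$, where
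\[
\kappa_1=\gamma+\int_{|r|>1}r\,\nu(dr),\qquad\kappa_2=\sigma^2+\int r^2\nu(dr),\qquad\kappa_4=\int r^4\nu(dr);
\]
see \cite{NS}. For $t\le1$, the conditional expectation of $Z_1$ given $Z_t$ is $Z_t+(1-t)\kappa_1$. Hence $\mu_t$ is supported in $[-2b,2b]$.

\subsection{Test functions}

For $z\in\C^+$ let $\Pi(z)=1+|z|+1/\operatorname{Im}z$. The circle $\Gamma_j=\{z:|i-z|/|i+z|=j/(j+1)\}$ has length at most $\pi(2j+1)$, and $\Pi\le4j+3$ on it. The function $e^{-2ij\arctan x}=\big(\frac{i+x}{i-x}\big)^j$ is analytic outside $\Gamma_j$, including at infinity, and is bounded by $e$ on $\Gamma_j$. Expanding $F$ in a Fourier series and applying Cauchy's formula to each term, we obtain
\begin{equation}\label{contour}
d(\mu,\mu')\le\sum_{j\ge1}j^{-k}\oint_{\Gamma_j}\big|\langle\mu-\mu',(z-\cdot)^{-1}\rangle\big|\,|dz|.
\end{equation}
Therefore a bound on Cauchy transforms which is polynomial in $\Pi(z)$, with an absolute exponent, gives a bound on $d$ once $k$ is large enough.

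Let $\cH$ be the real Hilbert space of functions $h(r)=F(2\arctan r)$ such that $h(0)=0$ and $F$ belongs to the periodic Sobolev space $H^4$, with the norm of $F$. If $\|h\|_{\cH}\le1$, then
\[
|h(r)|\le C(|r|\wedge1),\qquad \|h'\|_{L^1}+\max_{j\le3}\|h^{(j)}\|_\infty\le C,\qquad h(+\infty)=h(-\infty).
\]
In particular, $r\mapsto\delta_r\in\cH^*$ is continuous and $\|\delta_r\|\le C(|r|\wedge1)$. Elements of $\cH^*$ act on complex functions by linearity.

\section{The rank one ensemble and the dynamics of its Cauchy transform}

Fix a triplet $(\gamma,\sigma^2,\nu)$. Let $\pi$ be the uniform distribution on the unit sphere of $\C^n$. Let $J$ be a Poisson random measure with intensity $n\,ds\,\nu(dr)\,\pi(du)$, independent of $B$, and let $\tJ$ be its compensated version. Put
\begin{equation}\label{model}
X_t=\gamma t\I+\sigma B_t+\int_{s\le t,\,|r|\le1}ruu^*\,\tJ(ds,dr,du)+\int_{s\le t,\,|r|>1}ruu^*\,J(ds,dr,du).
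\end{equation}
This is the ensemble of \cite{BG}, \cite{CD2}, \cite{DPR}, of which \cite{PPR} uses a regularized version. The noise in the jump sizes is the $\cH^*$-valued martingale
\[
\tJ_t(h)=\int_{s\le t}h(r)\,\tJ(ds,dr,du),\qquad\E\sup_{t\le1}\|\tJ_t\|^2\le4n\int\|\delta_r\|^2\nu(dr).
\]

Choose $L\ge1$ such that $|\gamma|+\sigma^2+\int(r^2\wedge1)\,\nu(dr)\le L$ and $\nu(|r|>L)\le1/4$. In this section, $\lesssim$ and $O(\cdot)$ hide a constant depending only on $L$, multiplied by a power of $\Pi(z)$ with an absolute exponent. All estimates are uniform in $t\le1$ and $n$. By Cauchy's formula, such estimates for analytic functions of $z$ pass to their derivatives. Write
\[
g_t(z)=\tau\big((z-X_t)^{-1}\big),\qquad H_t(r)=H_{t,z}(r)=\frac{-r\psi_t'(z)}{1-r\psi_t(z)} .
\]

\begin{proposition}\label{lin}
We have $1/|\operatorname{Im}\psi_t|\lesssim1$, $\|H_t\|_{\cH}\lesssim1$, and
\[
\E\sup_{t\le1}|F_t|\lesssim1,\qquad\text{where }F_t=n(g_t-\psi_t)-\tJ_t(H_t).
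\]
\end{proposition}

\begin{proof}
(i) We first expand the generator. For $A\in\mathbb H_n$ and a unit vector $u$, let $G=(z-A)^{-1}$, $g=\tau G$, $q=u^*Gu$ and $p=u^*G^2u$. Adding $ruu^*$ to $A$ changes $\tr G$ by
\[
\Theta_r=\frac{rp}{1-rq},\qquad|\Theta_r|\le\min\Big\{\frac1{\operatorname{Im}z},\frac{|r|}{(\operatorname{Im}z)^2}\Big\}.
\]
The two bounds follow from $|p|\le|\operatorname{Im}q|/\operatorname{Im}z$ and from the resolvent identity. Under $\pi$, the variables $q$ and $p$ have means $g$ and $-g'$ and variances $O(1/n)$. The generator of $X$, applied to $g$, is
\[
\mathcal L(A)=-\gamma g'-\sigma^2gg'+\int\Big(\int\Theta_r\,\pi(du)+rg'1_{\{|r|\le1\}}\Big)\nu(dr).
\]
For $q_0\in\C^-$ and $p_0\in\C$, put $a_r=r/(1-rq_0)$. Then
\begin{equation}\label{theta}
\Theta_r-a_rp_0=a_r\big[(p-p_0)+\Theta_r(q-q_0)\big].
\end{equation}
Suppose that $|q_0|+|p_0|+1/|\operatorname{Im}q_0|\lesssim1$. Since $|1-rq_0|\ge|\operatorname{Im}q_0|\max\{|r|,1/|q_0|\}$, we have $|a_r|\lesssim|r|\wedge1$. Hence $R(q_0)$ and $R'(q_0)=\sigma^2+\int a_r^2\,\nu(dr)$ are $O(1)$. Substituting \eqref{theta} into itself gives
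\[
\Theta_r=a_rp+a_r^2p_0(q-q_0)+O\big((r^2\wedge1)(|q-q_0|^2+|p-p_0|^2)\big).
\]
Integrating, we obtain
\begin{equation}\label{gen}
\mathcal L(A)=-R(q_0)g'+p_0R'(q_0)(g-q_0)+O\big(n^{-1}+|g-q_0|^2+|g'+p_0|^2\big).
\end{equation}

(ii) Next we compare $m_t=\E g_t$ with $\psi_t$. The Gaussian and Poisson Poincar\'e inequalities (see \cite[Chapter 18]{LaP} for the latter) give
\begin{equation}\label{poinc}
\Var\Phi\le\frac tn\E\|\nabla_{B_t}\Phi\|_2^2+nt\iint\E|D_{r,u}\Phi|^2\,\nu(dr)\pi(du)
\end{equation}
for $\Phi=ng_t$ and $\Phi=F_t$. Here $D_{r,u}\Phi$ is the effect of one additional jump $ruu^*$ before time $t$. The first term is $O(1)$ and $D_{r,u}(ng_t)=\Theta_r$, so $\Var g_t+\Var g_t'\lesssim1/n$.

The jumps with $|r|>L$ contribute to $X_t$ a matrix of expected rank at most $n/4$. The remaining part $X_t^\circ$ satisfies $\E\tau((X_t^\circ)^2)\le C(L)$. Thus $\E\mu[X_t]$ gives mass at least $1/2$ to a compact interval depending only on $L$, and $1/|\operatorname{Im}m_t|\lesssim1$. Taking $(q_0,p_0)=(m_t,-m_t')$ in \eqref{gen}, we get
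\[
\partial_tm_t=-R(m_t)m_t'+O(1/n).
\]
We claim that $|m_t-\psi_t|\lesssim1/n$. We may assume that $n$ exceeds a suitable constant times a power of $\Pi(z)$, since otherwise the claim is trivial. We use characteristics, as is usual for Dyson Brownian motion \cite{HL}. Put $m_*=m_t(z)$ and solve $\dot z_s=R(m_s(z_s))$ backwards from $z_t=z$. Then $\operatorname{Im}z_s\ge\operatorname{Im}z$. As long as $|m_s(z_s)-m_*|\le|\operatorname{Im}m_*|/2$, we have
\[
|\dot z_s|\lesssim1,\qquad\Pi(z_s)\lesssim1,\qquad\Big|\frac d{ds}m_s(z_s)\Big|\lesssim\frac1n.
\]
So this condition persists down to $s=0$, and $m_s(z_s)=m_*+O(1/n)$. Since $m_0(z_0)=1/z_0$, it follows that $z=1/m_*+tR(m_*)+O(1/n)$. By \eqref{fix}, $m_*=\psi_t(z+O(1/n))$, which proves the claim. We conclude that
\begin{equation}\label{L2}
\E|g_t-\psi_t|^2+\E|g_t'-\psi_t'|^2\lesssim1/n.
\end{equation}
Letting $n\to\infty$ gives $1/|\operatorname{Im}\psi_t|\lesssim1$. Then $\|H_t\|_\cH\lesssim1$, because
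\[
H_t(\tan\theta)=-\psi_t'\sin\theta/(\cos\theta-\psi_t\sin\theta).
\]

(iii) From now on take $(q_0,p_0)=(\psi_t,-\psi_t')$ and $A=X_t$. By \eqref{theta} and \eqref{L2},
\begin{equation}\label{jumperr}
n\iint\E|\Theta_r-H_t(r)|^2\,\nu(dr)\pi(du)\lesssim1.
\end{equation}
Thus \eqref{poinc} gives $\Var F_t\lesssim1$. Also $\E F_t=n(m_t-\psi_t)=O(1)$. Hence $\E|F_t|+\E|F_t'|\lesssim1$ at each time.

To make this uniform in time, note that $H_t=\partial_z\log(1-r\psi_t)$, so \eqref{burgers} gives $\partial_tH_t=-\partial_z(R(\psi_t)H_t)$. By \eqref{gen} and \eqref{L2},
\[
n\big(\mathcal L(X_t)-\partial_t\psi_t\big)=-\partial_z\big(R(\psi_t)\,n(g_t-\psi_t)\big)+\rho_t,\qquad\E|\rho_t|\lesssim1 .
\]
It\^o's formula therefore yields
\[
F_t=M_t-\int_0^t\partial_z\big(R(\psi_s)F_s\big)ds+\int_0^t\rho_s\,ds,
\]
where $M$ is the sum of the Brownian martingale part of $ng$ and the integral of $\Theta_r-H_s(r)$ against $\tJ$. By \eqref{jumperr}, $\E|M_1|^2\lesssim1$. Doob's inequality and the fixed time bound finish the proof.
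\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{T1} and \ref{T2}]
Proposition \ref{lin} gives $\E\sup_t|g_t-\psi_t|\lesssim n^{-1/2}$. By \eqref{contour}, the error of $X$ is at most $Cn^{-1/2}$. Adding an independent copy of $B/n$ makes the marginals absolutely continuous, and changes the error by at most $C/n$ by \eqref{pert}. This is the upper bound of Theorem \ref{T2}.

In Theorem \ref{T1} we can take $L=b+2$. We make the jumps traceless: let $s_t=n^{-1}\int_{s\le t}r\,\tJ(ds,dr,du)$ and consider the invariant L\'evy process $X_t-s_t\I$. Its Cauchy transform is $g_t(z+s_t)$, and
\[
n\,|g_t(z+s_t)-g_t(z)-s_t\psi_t'(z)|\lesssim ns_t^2+(|s_t|\wedge1)\big(|F_t'|+\|\tJ_t\|\big).
\]
Since $\E\sup_ts_t^2\le4/n$, the expected supremum of the right side is $O(1)$. The identity $H_t(r)+r\psi_t'=\psi_t\,rH_t(r)$ now gives
\[
\E\sup_{t\le1}\big|n\big(g_t(z+s_t)-\psi_t(z)\big)-\psi_t\,\tJ_t(rH_t)\big|\lesssim1 .
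\]
The $\cH^*$-valued martingale $h\mapsto\tJ_t(rh)$ has second moment $nt\int r^2\|\delta_r\|^2\nu(dr)\le Cn\kappa_4$. Doob's inequality and \eqref{contour} complete the proof.
\end{proof}

\section{The lower bound for bounded free L\'evy processes}

Let $N_a(A)$ be the number of singular values of $A$ larger than $a$. Recall that $N_{a+a'}(A+A')\le N_a(A)+N_{a'}(A')$, and that $N_a$ does not increase under multiplication by contractions.

The distance $d$ controls the number of outlying eigenvalues but not their size. We first prepare two lemmas which nevertheless allow us to use moments. The first is a lower Khintchine estimate, in the tradition of \cite{LPP}, \cite{PR}, \cite{Ca}. Its proof uses a determinant maximization in the manner of operator scaling \cite{Gu}.

\begin{lemma}\label{compress}
Let $S=\sum_j\epsilon_jy_j$ be a finite sum, with $y_j\in\mathbb H_n$ and independent symmetric signs $\epsilon_j$, and let $a>0$. There is an orthogonal projection $P$ such that $\rank(\I-P)\le12\,\E N_a(S)$ and $\sum_j(Py_jP)^2\le2a^2\I$.
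\end{lemma}

\begin{proof}
Put $v=2a^2$. On the set $0<W\le\I$ consider the function
\[
\log\det W-\frac1{2v}\sum_j\tr(Wy_jWy_j).
\]
It tends to $-\infty$ as $\det W\to0$, so it has a maximizer $W$. Its gradient there is $\Delta=W^{-1}-v^{-1}\sum_jy_jWy_j$. Every negative semidefinite direction is admissible at $W$, so $\Delta\ge0$. The direction $\I-W$ is also admissible, so $\tr(\Delta(\I-W))\le0$. Hence $\Delta(\I-W)=0$.

Let $Q$ be the projection onto the range of $\I-W$, which commutes with $W$. Put $x_j=W^{1/2}y_jW^{1/2}$. Then $V=\sum_jx_j^2=v(\I-W^{1/2}\Delta W^{1/2})$ satisfies $V\le v\I$ and $VQ=vQ$. For $P=\I-Q$ we have $Py_jP=Px_jP$, and so $\sum_j(Py_jP)^2\le v\I$.

It remains to bound $\rank Q$. For $T=\sum_j\epsilon_jx_j$,
\[
\E T^4=V^2+\sum_{i\ne j}x_ix_j^2x_i+\sum_{i\ne j}x_ix_jx_ix_j\le3v^2\I,
\]
since the inequality $Y^2+Y^{*2}\le YY^*+Y^*Y$, for $Y=x_ix_j$, bounds the last sum by the preceding one. If $Q\ne0$, a uniformly chosen eigenvalue of $QT^2Q$ on the range of $Q$ thus has mean $v$ and second moment at most $3v^2$. By the Paley--Zygmund inequality, it exceeds $v/2=a^2$ with probability at least $1/12$. Hence $\rank Q\le12\,\E N_a(TQ)\le12\,\E N_a(S)$.
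\end{proof}

The second lemma uses the exchangeable pairs method of \cite{MJ}.

\begin{lemma}\label{outliers}
Let $T=\sum_j\xi_jx_j$ be a finite sum, with $x_j\in\mathbb H_n$ and independent Bernoulli variables $\xi_j$. If $\sum_jx_j^2\le v\I$ and $\|\E T\|\le a$, then
\[
\E\tr(|T|-a)_+^4\le9v^2\,\E N_a(T).
\]
\end{lemma}

\begin{proof}
Let $h(x)=\operatorname{sgn}(x)(|x|-a)_+^3$. For real $x,y$,
\[
(x-y)(h(x)-h(y))\le(x-y)^2(h'(x)+h'(y)).
\]
Sum this over pairs of eigenvalues of $A,A'\in\mathbb H_n$, weighted by the squared overlaps of the eigenvectors. The result is
\[
\tr\big[(A-A')(h(A)-h(A'))\big]\le\tr\big[(A-A')^2(h'(A)+h'(A'))\big].
\]
Let $T^{(j)}$ be obtained from $T$ by resampling $\xi_j$. Using $\|\E T\|\le a$ and then exchangeability, we get
\begin{align*}
\E\tr(|T|-a)_+^4&\le\E\tr\big[(T-\E T)h(T)\big]
=\frac12\sum_j\E\tr\big[(T-T^{(j)})(h(T)-h(T^{(j)}))\big]\\
&\le\sum_j\E\tr\big[x_j^2h'(T)\big]\le3v\,\E\tr(|T|-a)_+^2 .
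\end{align*}
The last expectation is at most $(\E N_a(T))^{1/2}(\E\tr(|T|-a)_+^4)^{1/2}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T1}]
By Remark \ref{CP} we may assume that $X$ is compound Poisson. Conditionally on the unordered list $(y_j)$ of its jumps in $[0,1]$, it has the law of
\[
S_t=\sum_j1_{\{U_j\le t\}}y_j,\qquad t\le1,
\]
with $U_j$ independent and uniform on $[0,1]$. Let $\mathcal T=\{\frac14,\frac12,\frac34,1\}$. It suffices to prove, for every finite deterministic list $(y_j)$, that
\begin{equation}\label{goal}
\cE:=n\sum_{t\in\mathcal T}\E\,d(\mu[S_t],\mu_t)\ge c\,(1+\sqrt{n\kappa_4}).
\end{equation}
Constants below depend only on $b$.

(i) Put $a=3b$. Test against a smooth function with values in $[0,1]$ which vanishes on $[-2b,2b]$ and equals one outside $[-a,a]$. This gives $\E N_a(S_t)\le C\cE$ for $t\in\mathcal T$. The matrix $2S_{1/2}-S_1$ has the law of $\sum_j\epsilon_jy_j$, and $\E N_{3a}(2S_{1/2}-S_1)\le C\cE$. Apply Lemma \ref{compress}, and intersect the resulting subspace with the spectral subspace of the deterministic matrix $S_1$ for $[-a,a]$. We obtain a deterministic projection $P$ such that, with $x_j=Py_jP$,
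\[
\rank(\I-P)\le C\cE,\qquad\sum_jx_j^2\le18a^2\I,\qquad\Big\|\sum_jx_j\Big\|\le a.
\]
Let $T_t=PS_tP$. Then $\rank(S_t-T_t)\le C\cE$, and by Lemma \ref{outliers},
\[
\E N_a(T_t)+\E\tr(|T_t|-a)_+^4\le C\cE,\qquad t\in\mathcal T.
\]
For $p=2,4$ choose $f_p\in C_c^\infty(\R)$ equal to $x^p$ on $[-a,a]$. The last display shows that $\E|\tr T_t^p-\tr f_p(T_t)|\le C\cE$. By \eqref{pert}, $|\tr f_p(T_t)-\tr f_p(S_t)|\le C\cE$. Therefore
\begin{equation}\label{moments}
\E\big|\tr T_t^p-n\langle\mu_t,x^p\rangle\big|\le C\cE,\qquad t\in\mathcal T,\quad p=2,4.
\end{equation}

(ii) Both $\E\tr T_t^p$ and $\langle\mu_t,x^p\rangle$ are polynomials in $t$ of degree at most four which vanish at zero. Their linear coefficients are $\sum_j\tr x_j^p$ and $\kappa_p$. Interpolation at the points of $\mathcal T$ gives
\begin{equation}\label{cumul}
\Big|\sum_j\tr x_j^2-n\Big|\le C\cE,\qquad\Big|\sum_j\tr x_j^4-n\kappa_4\Big|\le C\cE .
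\end{equation}

(iii) Let $\Gamma_{ij}=\tr(x_ix_j)$ and $s_j=\sum_{i\ne j}\Gamma_{ij}$. Expanding in the centered variables $1_{\{U_j\le t\}}-t$, we find
\[
\Var\tr T_t^2=t(1-t)\sum_j(\Gamma_{jj}+2ts_j)^2+2t^2(1-t)^2\sum_{i\ne j}\Gamma_{ij}^2 .
\]
For polynomials of degree at most two in independent Bernoulli variables of parameter $\frac14$ or $\frac12$, the $L^2$ norm is at most an absolute constant times the $L^1$ norm \cite[Chapter 10]{OD}. By \eqref{moments}, the variance is thus at most $C\cE^2$ at these two times. Since $\Gamma_{jj}=2(\Gamma_{jj}+s_j/2)-(\Gamma_{jj}+s_j)$, we conclude that
\[
\sum_{i,j}\Gamma_{ij}^2\le C\cE^2 .
\]
The Gram matrix $\Gamma$ has rank at most $\dim\mathbb H_n=n^2$, so $\sum_j\Gamma_{jj}\le n\|\Gamma\|_2\le Cn\cE$. The first inequality in \eqref{cumul} now gives $\cE\ge c$. Finally, $\tr x_j^4\le(\tr x_j^2)^2=\Gamma_{jj}^2$. The second inequality in \eqref{cumul} then gives $n\kappa_4\le C\cE^2+C\cE\le C'\cE^2$. This proves \eqref{goal}.
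\end{proof}

\section{The lower bound for unitarily invariant ensembles}

For $y\in\mathbb H_n$ put $K(y)=\tr(y^2\wedge1)$ and $y^\flat=y1_{[-1,1]}(y)$. Then
\[
\rank(y-y^\flat)+\|y^\flat\|_2^2=K(y),\qquad\tr|y^\flat|\le\sqrt{nK(y)}.
\]
Let $\mathcal V$ be the real span of the constants and of the real and imaginary parts of $(i-x)^{-1}$ and $(2i-x)^{-1}$. For $h\in\mathcal V$, both $h$ and $h'$ are multiples of test functions for $d$. Write
\[
h^\circ(r)=h(r)-h(0)-h'(0)r1_{\{|r|\le1\}}.
\]
The next lemma computes the mean effect of an invariant jump of any size and rank.

\begin{lemma}\label{effect}
Let $A,y\in\mathbb H_n$, let $U$ be a Haar unitary matrix, and let $h\in\mathcal V$. Then
\[
\big|\E\tr h(A+UyU^*)-\tr h(A)-\tr h^\circ(y)-\tau(h'(A))\tr y^\flat\big|\le C_h\Big(\frac{K(A)}n\Big)^{1/8}K(y).
\]
\end{lemma}

\begin{proof}
It suffices to treat $h(x)=G(x)=(z-x)^{-1}$ with $z\in\{i,2i\}$. Put $\delta=(K(A)/n)^{1/4}\le1$ and $K=K(y)$, and write $y$ for $UyU^*$. We must show that the error is $O(\delta^{1/2}K)$. Note that $\|G(A)-1/z\|_2^2\le K(A)$.

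Suppose first that $K\ge\delta n/2$. Splitting $A=A^\flat+(A-A^\flat)$, we see that each of
\[
\tr G(A+y)-\tr G(y),\qquad\tr G(A)-n/z,\qquad\tr G(A)^2-n/z^2
\]
is $O(\sqrt{nK(A)})=O(\delta K)$. Since $|\tr y^\flat|\le n$, the claim follows.

Now let $K<\delta n/2$. Write $y-y^\flat=\sum_{j=1}^lr_ju_ju_j^*$, where $l\le K$ and $(u_j)$ is a Haar orthonormal system. Let $A_j=A+\sum_{i\le j}r_iu_iu_i^*$. By interlacing, $K(A_j)\le K(A)+l\le2\delta n$. Given its predecessors, $u_j$ is uniform on the sphere of a subspace of dimension at least $n/2$. Hence $\E\|(G(A_{j-1})-1/z)u_j\|^2\le4\delta$. Apply \eqref{theta} with $q_0=1/z$ and $p_0=1/z^2$, for which $|a_r|\le2$ and $a_rp_0=G(r)-1/z$. Summing over $j$ gives
\begin{equation}\label{big}
\E\tr G(A_l)-\tr G(A)=\sum_j\big(G(r_j)-1/z\big)+O(\delta^{1/2}K).
\end{equation}

It remains to add $x=y^\flat$. With $G_1=G(A_l)$ and $G_2=G(A_l+x)$,
\[
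\tr G_2-\tr G_1=\tr(G_1^2x)+\tr(G_1xG_2xG_1).
\]
Given the $u_j$, the matrix $x$ is Haar rotated on their orthogonal complement. Since $G_1^2-G(A)^2$ has rank at most $2l$,
\[
\E\tr(G_1^2x)=\big(\tau(G(A)^2)+O(l/n)\big)\tr x=\tau(G(A)^2)\tr x+O(\delta^{1/2}K).
\]
For $D=G_1-1/z$, the same invariance gives $\E\|Dx\|_2^2+\E\|xD\|_2^2\le8\delta K$. The resolvent identity gives
\[
(G_2-G(x))x=(\I+G_2x)\,Dx\,(\I+xG(x)).
\]
In $\tr(G_1xG_2xG_1)$ we may therefore replace $G_1$ by $1/z$ and $G_2$ by $G(x)$, at an expected cost $O(\delta^{1/2}K)$. The result is $z^{-2}\tr(x^2G(x))=\tr G^\circ(x)$. Adding \eqref{big} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{T2}]
Suppose that it fails. By Remark \ref{CP}, along a subsequence there are invariant compound Poisson processes $X=X^{(n)}$, with finite invariant L\'evy measures $\nu_n$ on $\mathbb H_n$, such that
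\[
\varepsilon_n:=\sup_{t\le1}\E\,d(\mu[X_t],\mu_t)=o(n^{-1/2}).
\]
We use the following elements of $\mathcal V$:
\[
\ell(x)=\frac x{1+x^2},\qquad f(x)=\frac{x^2}{1+x^2},\qquad w(x)=\frac{x^4}{(1+x^2)(4+x^2)} .
\]
They satisfy $|\ell^\circ|\le x^2\wedge1\le2f$ and $w\le(x^2\wedge1)^2$.

(i) We first show that $X$ has many sizeable jumps. By \eqref{burgers} at $t=0$,
\[
\lim_{t\to0}\frac{\langle\mu_t,h\rangle-h(0)}t=\gamma h'(0)+\frac{\sigma^2}2h''(0)+\int h^\circ d\nu,\qquad h\in\mathcal V.
\]
Taking $h=f$ shows that $\E K(X_s)/n\le C(t+\varepsilon_n)$ for $s\le t\le1$. Consequently $|\E\tau(h'(X_s))-h'(0)|\le C_h(t+\varepsilon_n)^{1/2}$. Put
\[
\alpha_n=\frac1n\int K(y)\,\nu_n(dy),\qquad\beta_n=\frac1n\int\tr y^\flat\,\nu_n(dy).
\]
Dynkin's formula and Lemma \ref{effect} give
\[
\frac1n\int\tr h^\circ(y)\,\nu_n(dy)+\beta_nh'(0)=\frac{\langle\mu_t,h\rangle-h(0)}t+O\Big(\frac{\varepsilon_n}t+(t+\varepsilon_n)^{1/8}(\alpha_n+|\beta_n|)\Big).
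\]
Use this with $h=f$ and $h=\ell$, at a fixed time small enough to absorb the last term. It shows that $\alpha_n+|\beta_n|$ is bounded. Next take $h=w$, and let $n\to\infty$ and then $t\to0$. We get
\[
\frac1n\int\tr w(y)\,\nu_n(dy)\longrightarrow\int w\,d\nu>0 .
\]
Since $\tr w(y)\le\min\{K(y),K(y)^2\}$ and $\alpha_n$ is bounded, there are $c,\delta_0>0$ such that, for large $n$,
\begin{equation}\label{many}
\int_{\mathcal S}K(y)\,\nu_n(dy)\ge cn,\qquad\mathcal S=\{y:K(y)>\delta_0\}.
\end{equation}

(ii) Let $\theta=\langle\mu_t,f'\rangle/\langle\mu_t,\ell'\rangle$, which tends to $0$ as $t\to0$, and let $h=f-\theta\ell$. Then $\langle\mu_t,h'\rangle=0$, and $h^\circ\ge\frac14(x^2\wedge1)$ for small $t$. For $A\in\mathbb H_n$ and $D=d(\mu[A],\mu_t)$, we have $|\tau(h'(A))|\le CD$ and $K(A)/n\le C(t+D)$. For $y\in\mathcal S$, we have $|\tr y^\flat|\le K(y)\sqrt{n/\delta_0}$. By Lemma \ref{effect}, we can therefore fix $t>0$ so small that
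\begin{equation}\label{gain}
\E\tr h(A+UyU^*)-\tr h(A)\ge K(y)\Big(\frac18-CD^{1/8}-C\sqrt n\,D\Big),\qquad y\in\mathcal S.
\end{equation}

(iii) Let $N$ be the number of jumps in $\mathcal S$ up to time $t$. It is Poisson with mean $\Lambda=t\nu_n(\mathcal S)$. Let $\bar K\in[\delta_0,n]$ be the mean of $K$ under the normalized restriction of $\nu_n$ to $\mathcal S$. By \eqref{many}, $\Lambda\bar K\ge ctn$, and in particular $\Lambda\ge ct$. Put
\[
a_j=\E[\tr h(X_t)\mid N=j],\qquad d_j=\E[d(\mu[X_t],\mu_t)\mid N=j].
\]
Passing from $N=j$ to $N=j+1$ adds one independent invariant jump. So \eqref{gain} and Jensen's inequality give
\[
a_{j+1}-a_j\ge\bar K\Big(\frac18-Cd_j^{1/8}-C\sqrt n\,d_j\Big),\qquad\text{while}\quad|a_j-n\langle\mu_t,h\rangle|\le Cnd_j .
\]
Let $j_0=\lfloor\Lambda\rfloor$ and $l=\lceil\sqrt\Lambda\rceil$. By Stirling's formula, $\mathbb P(N=j)\ge c'/l$ for $j_0\le j<j_0+2l$. The average of $d_j$ over this range is thus $O(\varepsilon_n)$. It follows that
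\[
l^2\bar K\Big(\frac18-o(1)\Big)\le\sum_{j=j_0}^{j_0+l-1}(a_{j+l}-a_j)\le Cnl\varepsilon_n .
\]
Hence $l\bar K=o(\sqrt n)$. This contradicts $(l\bar K)^2\ge\delta_0\Lambda\bar K\ge\delta_0ctn$.
\end{proof}

\section{Cancellation of the Poisson fluctuations}

To prove Theorem \ref{T3}, we add to \eqref{model} a diagonal L\'evy process with $O(\sqrt n)$ nonzero entries. We will see that an entry with value $r$ contributes about $H_t(r)$ to the trace of the resolvent. We want small shifts of the entries to cancel $\tJ_t$. We also want the mean contribution of the entries to be nearly linear in $t$, so that a change of $\nu$ can absorb it. The following lemma makes both possible.

Let $\mathcal Y$ be the family of real L\'evy processes $Y_t=at+xN_{\lambda t}$, where $a,x\in\R$, $\lambda\ge0$ and $N$ is a standard Poisson process. Let $\mathcal C=C([0,1],\cH^*)$ with the supremum norm, and let $\mathcal C_0$ be the subspace of paths vanishing at $t=0$. For $Y\in\mathcal Y$ define $P^Y\in\mathcal C_0$ and $Q^Y\in\mathcal C$ by
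\[
P_t^Y(h)=\E h(Y_t),\qquad Q_t^Y(h)=\E h'(Y_t).
\]

\begin{lemma}\label{dense}
(i) The closed linear span of the paths $Q^Y$, $Y\in\mathcal Y$, contains $\mathcal C_0$.

(ii) The convex cone generated by the paths $P^Y$, $Y\in\mathcal Y$, and $t\mapsto\pm t\delta_x$, $x\in\R$, is dense in $\mathcal C_0$.
\end{lemma}

\begin{proof}
By the Riesz representation theorem for Hilbert-valued functions, a continuous linear functional on $\mathcal C$ has the form $\Phi(P)=\int P_t(f_t)\,m(dt)$. Here $m$ is a finite positive measure on $[0,1]$, and $t\mapsto f_t\in\cH$ is measurable with $\|f_t\|_\cH\le1$. Put
\[
U(a,x)=\int tf_t(at+x)\,m(dt).
\]
We first note that if $\partial_xU\equiv0$, then $\Phi$ vanishes on $\mathcal C_0$. Indeed, the Fourier transform in $x$ gives $\int te^{i\omega at}\widehat{f_t'}(\omega)\,m(dt)=0$ for all $a$ and $\omega$. For each $\omega\ne0$, the measure $t\widehat{f_t'}(\omega)\,m(dt)$ is therefore zero. Taking $\omega$ rational, we conclude that $f_t'=0$, and so $f_t=0$, for $m$-almost every $t>0$.

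By the Hahn--Banach theorem, it now suffices to prove that $\partial_xU\equiv0$ whenever $\Phi$ vanishes on all $Q^Y$, and whenever $\Phi$ is nonnegative on the cone.

(i) Differentiating $\Phi(Q^Y)=0$ at $\lambda=0$ gives $\partial_xU(a,x)=\partial_xU(a,0)$. Since $U$ is bounded, $\partial_xU\equiv0$.

(ii) The paths $\pm t\delta_x$ give $U(0,x)=0$. The processes $Y_t=at$ give $D(a):=\int f_t(at)\,m(dt)\ge0$. Since $|f_t(x)+f_t(-x)|\le C(x^2\wedge1)$, Fubini's theorem and the substitution $x=at$ yield
\[
\int_0^\infty\frac{D(a)+D(-a)}{a^2}\,da=\int_0^\infty\frac{U(0,x)+U(0,-x)}{x^2}\,dx=0 .
\]
Hence $D\equiv0$. Thus $\Phi(P^Y)$ vanishes at $\lambda=0$, and its derivative there is nonnegative:
\begin{equation}\label{Uineq}
U(a,x)-U(a,0)\ge0 .
\end{equation}
The left side vanishes at $a=0$, so its derivative in $a$ vanishes there. This says that $V(x)=\int t^2f_t(x)\,m(dt)$ has a constant derivative. As $V$ is bounded and $V(0)=0$, we get $V\equiv0$.

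Letting $x\to\infty$ in \eqref{Uineq} gives $U(a,0)\le U(a,\infty)=U(0,\infty)=0$. On the other hand,
\[
\int_0^\infty\frac{U(a,0)+U(-a,0)}{a^2}\,da=\int_0^\infty\frac{V(x)+V(-x)}{x^2}\,dx=0 .
\]
So $U(a,0)=0$ for all $a$, and $U\ge0$ by \eqref{Uineq}. Finally, $f_t(+\infty)=f_t(-\infty)$ implies that
\[
\int_{-T}^TU(a,x)\,dx=\int t\int_{-T}^T\big(f_t(at+x)-f_t(x)\big)dx\,m(dt)\longrightarrow0\qquad(T\to\infty).
\]
Hence $U\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $\varepsilon\in(0,1)$. We show that $\limsup_n\sqrt n\,e_n(Z)\le C\varepsilon$. In this proof $C$ depends only on $Z$, while the terms $O(\cdot)$ and $o(\cdot)$ may also depend on $\varepsilon$.

(i) We begin with choices that do not depend on $n$. Take finitely many disjoint Borel sets $I_l$ of finite $\nu$-measure, and points $r_l$, such that
\begin{equation}\label{c1}
\int\Big\|\delta_r-\sum_l1_{I_l}(r)\delta_{r_l}\Big\|^2\nu(dr)\le\varepsilon^2 .
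\end{equation}
Let $\chi(t)=\min\{1,t/\varepsilon^2\}$. By Lemma \ref{dense}(i), there are $Y^1,\dots,Y^{j_1}\in\mathcal Y$ and real numbers $b_{jl}$ such that, for every $l$,
\begin{equation}\label{c2}
\sup_{t\le1}\Big\|\chi(t)\delta_{r_l}-\sum_jb_{jl}Q_t^{Y^j}\Big\|\le\frac{\varepsilon}{1+\sum_{l'}\nu(I_{l'})^{1/2}} .
\end{equation}
Give these processes the common weight
\begin{equation}\label{c3}
w_1=\dots=w_{j_1}=\varepsilon^{-1}\Big(1+\sum_{j,l}b_{jl}^2\,\nu(I_l)\Big).
\end{equation}
Apply Lemma \ref{dense}(ii) to the path $-\sum_{j\le j_1}w_jP^{Y^j}$. It provides further processes $Y^j\in\mathcal Y$ and weights $w_j>0$, for $j_1<j\le j_2$, and a finitely supported signed measure $\zeta$, such that
\begin{equation}\label{c4}
\sup_{t\le1}\Big\|\sum_{j\le j_2}w_jP_t^{Y^j}+t\zeta\Big\|<\varepsilon .
\end{equation}
Set $b_{jl}=0$ for $j>j_1$.

Here we use the hypothesis on $\nu$. In $\cH^*$ we have $\delta_0=0$, and each $\delta_x$ with $x\ne0$ is a limit of normalized restrictions of $\nu$ to small intervals around $x$. So in \eqref{c4} we may replace $\zeta$ by a measure of the form $\varphi\nu$, with $\varphi$ bounded and compactly supported in $\R\setminus\{0\}$.

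(ii) For large $n$, the measure $\nu^{(n)}=\nu+n^{-1/2}\zeta$ satisfies $0\le\nu^{(n)}\le2\nu$. Let $X$ and $\tJ$ be as in Section 3, for the triplet with L\'evy measure $\nu^{(n)}$ given by
\begin{equation}\label{Rn}
R^{(n)}(m)=R(m)+n^{-1/2}\int\frac r{1-rm}\,\zeta(dr).
\end{equation}
Let $\tJ_t(I_l)$ be the compensated number of jumps with $r\in I_l$ up to time $t$. Put
\[
W_t^j=\sum_lb_{jl}\tJ_t(I_l),\qquad M_j=\lceil w_j\sqrt n\rceil,\qquad M=\sum_jM_j=O(\sqrt n).
\]
Take independent copies $Y^{j,i}$ of $Y^j$, for $i\le M_j$, independent of $(B,J)$. Let $D_t$ be the $M\times M$ diagonal matrix with entries
\[
D_t^{j,i}=Y_t^{j,i}-W_t^j/M_j .
\]
With $V:\C^M\to\C^n$ the inclusion of the first $M$ coordinates, define
\[
\widehat X_t=X_t+VD_tV^* .
\]
The pair $(X,D)$ is a L\'evy process, so $\widehat X$ is a Hermitian L\'evy process.

(iii) We claim that
\begin{equation}\label{cancel}
\E\sup_{t\le1}\|\Xi_t\|\le C\varepsilon\sqrt n+o(\sqrt n),\qquad\text{where }\ \Xi_t=\tJ_t+t\sqrt n\,\zeta+\sum_{j,i}\delta_{D_t^{j,i}}\in\cH^*.
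\end{equation}
For $Y\in\mathcal Y$, consider the $\cH^*$-valued processes $h\mapsto h(Y_t)$ and $h\mapsto h'(Y_t)$. By Dynkin's formula, each is a square integrable martingale plus the time integral of a bounded process. By Doob's inequality, the supremum norm of a centered sum of $M_j$ independent copies is thus $O(M_j^{1/2})$ in $L^2$. Taylor's formula now gives
\[
\sum_{j,i}\delta_{D_t^{j,i}}=\sqrt n\sum_jw_jP_t^{Y^j}-\sum_jW_t^jQ_t^{Y^j}+\rho_t,
\]
where, by Doob's inequality and \eqref{c3},
\[
\E\sup_t\|\rho_t\|\le C\sum_j\frac{\E\sup_t(W_t^j)^2}{M_j}+O(n^{1/4})\le C\varepsilon\sqrt n+O(n^{1/4}).
\]
By \eqref{c4}, the first sum in the expansion cancels $t\sqrt n\,\zeta$ up to $\varepsilon\sqrt n$. For the second, put $S_t=\sum_l\tJ_t(I_l)\delta_{r_l}$ and write
\[
\tJ_t-\sum_jW_t^jQ_t^{Y^j}=(\tJ_t-S_t)+(1-\chi(t))S_t+\sum_l\tJ_t(I_l)\Big(\chi(t)\delta_{r_l}-\sum_jb_{jl}Q_t^{Y^j}\Big).
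\]
By Doob's inequality, each of the three terms has expected supremum at most $C\varepsilon\sqrt n$. For the first we use \eqref{c1}, for the second that it vanishes when $t\ge\varepsilon^2$, and for the third \eqref{c2}. This proves \eqref{cancel}.

(iv) It remains to express the spectrum of $\widehat X$ through $\Xi$. As in Section 3, $\lesssim$ and $O(\cdot)$ now also hide absolute powers of $\Pi(z)$. Let $\psi^{(n)}_t$ and $H^{(n)}_t$ correspond to $R^{(n)}$. When $n$ exceeds a constant times a power of $\Pi(z)$, \eqref{fix} and \eqref{Rn} give
\[
\psi_t^{(n)}(z)=\psi_t\Big(z-\frac t{\sqrt n}\int\frac{r}{1-r\psi_t^{(n)}(z)}\,\zeta(dr)\Big).
\]
Hence $n\psi_t^{(n)}=n\psi_t+t\sqrt n\,\zeta(H_t)+O(1)$ and $\|H_t^{(n)}-H_t\|_\cH\lesssim n^{-1/2}$. For smaller $n$ these two bounds are trivial. By Proposition \ref{lin},
\begin{equation}\label{mainpart}
\E\sup_{t\le1}\big|n(g_t-\psi_t)-\tJ_t(H_t)-t\sqrt n\,\zeta(H_t)\big|\lesssim1 .
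\end{equation}

Let $G_t=(z-X_t)^{-1}$, and set
\begin{gather*}
\eta_t=\|V^*G_tV-\psi_t\I\|+\|V^*G_t^2V+\psi_t'\I\|,\\
\Delta_t=\tr(z-\widehat X_t)^{-1}-\tr G_t-\sum_{j,i}H_t(D_t^{j,i}).
\end{gather*}
The matrix $A_t=D_t(\I-\psi_tD_t)^{-1}$ has norm at most $1/|\operatorname{Im}\psi_t|$. If $\eta_t\le|\operatorname{Im}\psi_t|/2$, Woodbury's formula gives
\[
\Delta_t=\tr\Big[A_t\big(\I-(V^*G_tV-\psi_t\I)A_t\big)^{-1}V^*G_t^2V\Big]+\psi_t'\tr A_t=O(M\eta_t).
\]
In all cases $|\Delta_t|\lesssim M$, because $\rank(\widehat X_t-X_t)\le M$. Thus
\begin{equation}\label{Delta}
|\Delta_t|\lesssim\sqrt n\,(\eta_t\wedge1).
\end{equation}

We check that $\sup_{t\le1}\eta_t\to0$ in probability for each $z$. By \eqref{mainpart}, we may replace $\psi_t$ and $-\psi_t'$ in $\eta_t$ by $\tau(G_t)$ and $\tau(G_t^2)$. Fix $\theta>0$. Starting at time $0$, mark the successive times at which $X$ has moved by more than $\theta$ in operator norm since the previous mark. The gaps between marks are independent and identically distributed. For large $n$, each exceeds $n^{-2}$ with probability at least $1/2$. Indeed, the drift in \eqref{model} is bounded, the jumps with $|r|>1$ have rate $O(n)$, and the martingale part has mean squared Frobenius norm $O(ns)$ at time $s$. So the expected number of marks in $[0,1]$ is $O(n^2)$.

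Conjugating $X$ by an independent Haar unitary $U$ changes neither its law nor the marks. For a fixed matrix $G$ of bounded norm, L\'evy's concentration inequality on the sphere and a net of the unit sphere of $\C^M$ give
\[
\mathbb P\big(\|V^*U^*GUV-\tau(G)\I\|>\theta\big)\le e^{O(M)-cn},
\]
where $c>0$ depends only on $\theta$ and the bound on $\|G\|$. Condition on $X$ and take a union bound over the marks, for $G=G_t$ and $G=G_t^2$. Between marks these matrices move by $O(\theta)$. Since $M=O(\sqrt n)$ and $\theta$ is arbitrary, $\sup_t\eta_t\to0$ in probability.

By \eqref{mainpart} and \eqref{Delta}, the quantity
\[
n^{-1/2}\,\E\sup_{t\le1}\big|\tr(z-\widehat X_t)^{-1}-n\psi_t(z)-\Xi_t(H_{t,z})\big|
\]
is $\lesssim1$ and tends to zero for each $z$. By dominated convergence, its contribution to \eqref{contour} tends to zero. The bound on $\|H_{t,z}\|_\cH$ in Proposition \ref{lin} does not depend on $\varepsilon$. Hence \eqref{contour} and \eqref{cancel} give
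\[
\limsup_{n\to\infty}\sqrt n\ \E\sup_{t\le1}d(\mu[\widehat X_t],\mu_t)\le C\varepsilon .
\]
As $\varepsilon$ is arbitrary, $\sqrt n\,e_n(Z)\to0$. The last assertion follows from Theorem \ref{T2}.
\end{proof}

\end{document}
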